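\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Cl}{\mathfrak{C}}
\newcommand{\Bl}{\mathfrak{B}}
\newcommand{\Rs}{\mathfrak{R}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\Ch}{\operatorname{Ch}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cro}{\operatorname{cr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\lin}{\lambda_{\mathrm{in}}}
\newcommand{\lout}{\lambda_{\mathrm{out}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Tractability of excisive and functorial clustering schemes\\ in the hypergraph block model}
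\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Functoriality and excisiveness are two basic axioms for clustering, and the schemes that satisfy them have been classified. We ask when such a scheme can find planted communities and also be computed in polynomial time on all inputs.

We study exact recovery in the $r$-uniform block model with $K$ equal communities and logarithmic degrees. Schemes may depend on the parameters and the size of the model. Above the statistical threshold for functorial schemes, we construct a polynomial-time, excisive and functorial scheme that succeeds whenever the ratio of the two edge probabilities exceeds a constant $\theta(r,K)$. This constant is given by a finite-dimensional optimisation problem, and equals $K^{r-2}$ when $K\ge r-1$. Assuming a hardness hypothesis for pairwise independent planted constraint satisfaction, no such scheme succeeds below $\theta(r,K)$, even with overlapping parts. For $r=3$ and $K=2$, the hardness of noisy 3-XOR is enough.

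For graphs, polynomial time therefore costs nothing beyond the axioms. For every $r\ge3$ there is a range of parameters in which any two of functoriality, excisiveness and polynomial time are compatible with recovery, but, under the hypothesis, all three are not.
\end{abstract}

\section{Introduction}

A method of community detection can be justified in two ways. One can show that it behaves sensibly on every input, by checking axioms. Or one can show that it finds the right answer on random inputs with planted communities. This paper determines when one efficient method can have both justifications in the standard random model for hypergraphs, with the negative half resting on a hardness hypothesis.

After Kleinberg's impossibility theorem~\cite{Kle}, Carlsson and M\'emoli~\cite{CM} proposed to study clustering methods as functors. Their theory has been extended to directed networks~\cite{CMS}, to overlapping clusters~\cite{CGS}, and by Agdur~\cite{Agd} to overlapping clusterings of hypergraphs. A different system of axioms for graphs is studied in~\cite{WW}. We are concerned with three properties.
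\begin{enumerate}
\item \emph{Functoriality}: vertices that share a part still do so after edges or vertices are added.
\item \emph{Excisiveness}: a part is still a part when the rest of the hypergraph is deleted.
\item \emph{Tractability}: the clustering can be computed in polynomial time on every input.
\end{enumerate}
Agdur proved that, up to isomorphism, the schemes with the first two properties are the \emph{representable} ones, which build their parts from copies of hypergraphs in a prescribed set. He also gave polynomial-time algorithms for finite representing sets of simple graphs. These results do not say whether any of the schemes finds communities.

The second approach is well developed for the stochastic block model. Take $K$ communities of $n$ vertices each. Make each $r$-set an edge independently, with probability $p$ if it lies inside a community and $q$ otherwise, where
\begin{equation}\label{eq:model}
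p=p_n=\frac{a\log n}{\binom n{r-1}},\qquad q=q_n=\frac{b\log n}{\binom n{r-1}}.
\end{equation}
Without axioms, the threshold for exact recovery is $(\sqrt a-\sqrt b)^2=1$, and it is reached in polynomial time. See~\cite{ABH,MNS} for graphs and~\cite{KBG,ZT} for hypergraphs. So the unconstrained problem has no computationally hard phase. We will see that the two axioms together create one.

Put
\[
D(t,c)=t\log\frac tc-t+c,\qquad t^*=\frac{a-b}{\log a-\log b},\qquad \Ch(a,b)=D(t^*,a)=D(t^*,b).
\]
The number $\Ch(a,b)$ is the Chernoff information between the Poisson laws of means $a$ and $b$, and is smaller than $(\sqrt a-\sqrt b)^2$. Hajek, Wu and Xu~\cite{HWX} showed that it governs the recovery of a single planted dense subgraph.

Our schemes may depend on $r,K,a,b$. We also let them depend on $n$, which acts as a resolution parameter, so we speak of sequences of schemes. The fourth item below shows that this dependence cannot be avoided in general.

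\begin{theorem}[Main results]\label{thm:main}
Fix integers $r,K\ge2$ and rationals $a>b>0$. Let $\theta(r,K)$ be the constant of Definition~\ref{def:theta}. It equals $K^{r-2}$ if $K\ge r-1$, and is at least $K$ if $r\ge3$. Suppose that $\Ch(a,b)>1$.
\begin{enumerate}
\item If $a/b>\theta(r,K)$, some tractable sequence of excisive and functorial schemes recovers the communities. These schemes are representable and non-overlapping.
\item If $a/b<\theta(r,K)$ and Hypothesis~\ref{hyp} holds, no tractable sequence of excisive and functorial schemes, overlapping or not, recovers the communities.
\item For every value of $a/b$ and any two of the three properties, some sequence with those two properties recovers the communities.
\item Disregarding running time, a single excisive and functorial scheme, independent of $n$, can recover the communities if $a/b>K^{r-1}$, and cannot if $a/b<K^{r-1}$.
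\end{enumerate}
If instead $\Ch(a,b)<1$, the success probability of every sequence of functorial schemes tends to zero.
\end{theorem}

The first two items are the main contribution. For graphs $\theta(2,K)=1$, so the first item always applies. For $3$-uniform hypergraphs the computational threshold is $a/b=K$. For instance, if $r=3$, $K=2$, $a=90$ and $b=60$, then $\Ch(a,b)\approx1.5$. A successful method can then have any two of the properties, but one with all three would distinguish noisy 3-XOR instances from random ones.

The reason is as follows. An excisive scheme has to accept a community on the strength of its internal edges, and a functorial scheme then has to accept every copy of it. In a hypergraph, such a copy can be hidden across the true communities without changing the statistics of pairs of vertices. A tractable scheme would reveal the hidden copy. The constant $\theta$ measures how dense a hidden copy can be, and above it a semidefinite program certifies that there is none.

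Several ideas are borrowed. Quiet planting comes from~\cite{KZ}, and is used in~\cite{BBKMW} to show hardness of certification. The role of pairwise independence is familiar from constraint satisfaction~\cite{AM,FPV,KMOW}. We condition a semidefinite solution to remove correlations, as in~\cite{BRS}. We turn an approximate optimum into an exactly monotone function by a device of Tardos~\cite{Tar}.

\section{Preliminaries}

\paragraph*{List of notation}
\begin{enumerate}
\item The parameters $r,K,a,b$ are fixed, and implied constants may depend on them. We write \emph{whp} for ``with probability tending to one as $n\to\infty$''.
\item An \emph{$r$-graph} $G=(V,E)$ is a finite set $V$ with a set $E$ of $r$-element subsets. Its restriction to $P\subseteq V$ is $G|_P$. In the random $r$-graph $H(n,p)$ on $n$ vertices, each $r$-set is an edge independently with probability $p$.
\item For an edge $e$, the matrix $A_e$ has entry $1$ at $(u,v)$ if $u$ and $v$ are distinct members of $e$, and $0$ elsewhere. We put $A(G)=\sum_{e\in E}A_e$.
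\item We write $\|\cdot\|$ for the operator norm, $\langle\cdot,\cdot\rangle$ for the entrywise inner product, $J$ for an all-ones matrix and $\one_S$ for the indicator vector of $S$.
\item To keep the inputs of our algorithms rational, we let $L=L_n$ be an efficiently computable positive integer within $1$ of $\log n$. We put $\zeta=\zeta_n=\lceil L^{2/3}\rceil$.
\end{enumerate}

If a symmetric matrix $X$ of order $N$ satisfies $X\succeq-\delta\,\Id$ with $\delta\ge0$, its trace norm is at most $\tr X+2N\delta$. Hence, for every matrix $\Delta$,
\begin{equation}\label{eq:trace}
|\langle\Delta,X\rangle|\le\|\Delta\|\,(\tr X+2N\delta).
\end{equation}
We also use the following estimate of Gaudio and Joshi.

\begin{lemma}[{\cite[Theorem 5]{GJ}}]\label{lem:GJ}
Fix $r\ge2$ and $c>0$. Let $H$ be a random $r$-graph on $N$ vertices with independent edges, each of probability at most $c\log N/\binom{N-1}{r-1}$. Then $\mathbb E\|A(H)-\mathbb EA(H)\|=O(\sqrt{\log N})$.
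\end{lemma}

\section{Definitions of our terms}

\begin{definition}
A \emph{morphism} of $r$-graphs is an injective map of vertices that takes edges to edges. A \emph{clustering scheme} $\Cl$ assigns to each $r$-graph $G$ a family $\Cl(G)$ of sets of vertices, called \emph{parts}. The parts may overlap.

The scheme is \emph{functorial} if every morphism $G\to G'$ maps each part of $\Cl(G)$ into a part of $\Cl(G')$. It is \emph{excisive} if every part $P$ of $\Cl(G)$ is a part of $\Cl(G|_P)$.
\end{definition}

These are the definitions of~\cite{Agd}, restricted to $r$-graphs. Nothing is lost by the restriction. Our negative results only use $r$-graphs, and our schemes extend to all hypergraphs by ignoring multiplicities and edges of other sizes.

\begin{definition}
Let $\Rs$ be a set of $r$-graphs. An \emph{$\Rs$-set} of $G$ is the image of a morphism from a member of $\Rs$ to $G$. Call two $\Rs$-sets adjacent if they intersect. The \emph{representable scheme} $\Pi_{\Rs,1}$ has one part for each connected component of this adjacency relation, namely the union of its members.
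\end{definition}

This scheme is non-overlapping, functorial and excisive~\cite{Agd,CM}. Indeed, morphisms preserve $\Rs$-sets and their intersections, and the $\Rs$-sets that make up a part survive restriction to that part.

\begin{definition}
A sequence $(\Cl_n)$ of schemes is \emph{tractable} if one algorithm, given $n$, any $r$-graph $G$ and any $S\subseteq V(G)$, decides in time polynomial in $n+|V(G)|$ whether $S$ lies in a part of $\Cl_n(G)$.
\end{definition}

For non-overlapping schemes this is the same as listing the parts in polynomial time. For overlapping schemes it is a weaker demand.

\begin{definition}
The \emph{block model} has a set $V$ of $Kn$ vertices, split uniformly at random into \emph{communities} $V_1,\dots,V_K$ of size $n$, and edge probabilities~\eqref{eq:model}. A set is \emph{crossing} if it meets at least two communities. A scheme \emph{succeeds} on $G$ if its maximal parts are exactly $V_1,\dots,V_K$. A sequence $(\Cl_n)$ \emph{recovers the communities} if $\Cl_n$ succeeds whp.
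\end{definition}

The maximal parts of a functorial scheme are preserved by isomorphisms. For such schemes we may therefore regard the communities as fixed.

\begin{definition}\label{def:theta}
Let $M(u_1,\dots,u_r)$ be the largest possible probability that $r$ pairwise independent events, of probabilities $u_1,\dots,u_r$, all occur. For a probability vector $s$ on $[K]$ and $\sigma\in[K]^r$, write $M(s_\sigma)=M(s_{\sigma_1},\dots,s_{\sigma_r})$.

Let $\theta(r,K)$ be the supremum of the numbers $\rho$ for which there exist a probability vector $s$ on $[K]$, not a point mass, and a distribution $\nu$ on $[K]^r$, whose coordinates are pairwise independent with law $s$, such that
\begin{equation}\label{eq:theta}
\rho\,\nu(\sigma)\le M(s_\sigma)\qquad\text{for every non-constant }\sigma\in[K]^r.
\end{equation}
\end{definition}

One should think of a hidden community that takes $s_jn$ of its vertices from $V_j$. Then $\nu$ describes how its edges are spread over the true communities, and $M$ bounds how many edges of each kind can be hidden in it. Extremal problems like the one defining $M$ are studied in~\cite{BGP}.

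\begin{lemma}\label{lem:theta}
We have $\theta(r,K)\le K^{r-2}$, with equality if $K\ge r-1$. If $r\ge3$, then $\theta(r,K)\ge K$.
\end{lemma}

\begin{proof}
Choose $i\ne j$ with $s_is_j>0$, and sum~\eqref{eq:theta} over the $\sigma$ that begin with $i,j$. Each has $M(s_\sigma)\le s_is_j$, so $\rho s_is_j\le K^{r-2}s_is_j$.

Taking $s$ and $\nu$ uniform gives $\theta(r,K)\ge K^rM(u,\dots,u)$ with $u=1/K$. If $K\ge r-1$, let all the events occur with probability $u^2$, let each occur alone with probability $u-u^2$, and let none occur with the remaining probability $(1-u)(1-(r-1)u)\ge0$. These events are pairwise independent, so $M(u,\dots,u)\ge K^{-2}$.

If $r\ge3$, take a uniform vector of sum zero in $(\mathbb Z/K\mathbb Z)^r$, and the events that its coordinates vanish. This gives $M(u,\dots,u)\ge K^{1-r}$.
\end{proof}

\begin{remark}
The formula $K^{r-2}$ fails for large $r$. In the proof above, take $s_i$ maximal, so that $s_i\ge1/K$ and $s_j\le1/2$. If $m\ge1$ coordinates of $\sigma$ equal $j$, Chebyshev's inequality gives $M(s_\sigma)\le2s_j/m$. The average of $1/m$ over the $\sigma$ that begin with $i,j$ is at most $K/(r-1)$. Hence $\theta(r,K)\le2K^r/(r-1)$.
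\end{remark}

Our positive results use only a few properties of the block model. Whenever $\Ch(a,b)>1$, we fix rationals $b<t_0<t^*<t_1<a$ with $D(t_0,b)>1$ and $D(t_1,a)>1$. Put
\[
\lambda=\frac{(r-1)aL}n,\qquad \lout=\frac{(r-1)K^{r-2}bL}n,\qquad \lin=\lout+\frac{(r-1)(a-b)L}n.
\]
Let $\bar A$ be the matrix with entries $\lin$ on the blocks $V_j\times V_j$ and $\lout$ elsewhere. Let $d_j(v)$ count the edges $e\ni v$ with $e\setminus\{v\}\subseteq V_j$. For $\sigma\in[K]^r$, let $E_\sigma$ be the set of orderings $(v_1,\dots,v_r)$ of edges with $v_h\in V_{\sigma_h}$ for all $h$. For $h\ne h'$, let $B^{\sigma,h,h'}$ be the $V_{\sigma_h}\times V_{\sigma_{h'}}$ matrix whose $(u,v)$ entry counts the members of $E_\sigma$ with $v_h=u$ and $v_{h'}=v$.

\begin{definition}
An $r$-graph $G$ with communities $V_1,\dots,V_K$ of size $n$ is \emph{typical} if:
\begin{enumerate}
\item[(T1)] for all $j$, we have $d_j(v)\ge t_1L$ for $v\in V_j$, and $d_j(v)\le t_0L$ for $v\notin V_j$;
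\item[(T2)] $\|A(G)-\bar A\|\le\zeta$, and $\|A(G|_{V_j})-\lambda J\|\le\zeta$ for all $j$;
\item[(T3)] $\|B^{\sigma,h,h'}-qn^{r-2}J\|\le\zeta$ for all non-constant $\sigma$ and all $h\ne h'$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:typical}
If $\Ch(a,b)>1$, the block model is typical whp.
\end{lemma}

\begin{proof}
By the Chernoff bound, each inequality in (T1) fails with probability at most $n^{-D(t_1,a)+o(1)}$ or $n^{-D(t_0,b)+o(1)}$. There are $O(n)$ of them.

Each of the boundedly many random matrices in (T2) and (T3) is a constant multiple of a submatrix of $A(H)$, for an $H$ to which Lemma~\ref{lem:GJ} applies. For $B^{\sigma,h,h'}$, the edges of $H$ are those whose multiset of communities is that of $\sigma$. The expectation of each matrix differs from the matrix it is compared with by $O(1/n)$ at entries $(u,v)$ with $u\neq v$, and by $O(L/n)$ at entries $(v,v)$. This difference has norm $O(1)$. Since $\zeta/\sqrt{\log n}\to\infty$, Markov's inequality finishes the proof.
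\end{proof}

\section{Recovery by excisive and functorial schemes}

We first disregard running time.

\begin{theorem}\label{thm:stat}
If $\Ch(a,b)<1$, every sequence of functorial schemes succeeds with probability $o(1)$. If $\Ch(a,b)>1$, some sequence of representable schemes recovers the communities, and it can be taken constant if also $a/b>K^{r-1}$. If $a/b<K^{r-1}$, no constant sequence of excisive and functorial schemes recovers them.
\end{theorem}

The three statements are Lemmas~\ref{lem:chernoff}, \ref{lem:repr} and~\ref{lem:accept}. The first rests on an exchange. A vertex with few edges into its own community can be mapped to an outside vertex with many edges into that community.

\begin{lemma}\label{lem:chernoff}
If $\Ch(a,b)<1$ and each $\Cl_n$ is functorial, then $\Cl_n$ succeeds with probability $o(1)$.
\end{lemma}

\begin{proof}
Fix an integer $h\geq1$ and numbers $\Ch(a,b)<\kappa'<\kappa<1$. Choose disjoint sets $U_1,\dots,U_h\subseteq V_1$ and $U_1',\dots,U_h'\subseteq V_2$, each of size $\lceil n^\kappa\rceil$, and call their members \emph{candidates}. Let $W_1$ and $W_2$ consist of the remaining vertices of $V_1$ and $V_2$. For $j=1,2$, the \emph{$j$-star} of a candidate $v$ is the family of $r$-sets made of $v$ and $r-1$ vertices of $W_j$. All these stars are disjoint.

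Choose $u_i\in U_i$ and $v_i\in U_i'$ uniformly and independently, and put $p^*=t^*\log n/\binom n{r-1}$. For $0\le k\le h$, define a random $r$-graph $G_k$ by changing the edge probabilities of the block model as follows.
\begin{enumerate}
\item For $i>k$, the $1$-star of $u_i$ and the $2$-star of $v_i$ get probability $p^*$.
\item For $i\le k$, the $2$-star of $u_i$ and the $1$-star of $v_i$ get probability $p^*$.
\item Sets containing a chosen vertex and a second candidate get probability zero.
\end{enumerate}

We claim that the law of $G_k$ is within $o(1)$ of the block model in total variation. The third change removes $O(n^{\kappa-1}\log n)=o(1)$ edges in expectation, so we may ignore it. The other changes act independently on the $2h$ candidate sets, so it is enough to treat one such set $U$.

The likelihood ratio of this change is $|U|^{-1}\sum_{v\in U}\Lambda_v$, where $\Lambda_v$ is the likelihood ratio for changing the relevant star of $v$. Under the block model the $\Lambda_v$ are independent and have mean one. A changed star has $(t^*+o(1))\log n$ edges whp, and then
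\[
\log\Lambda_v=\bigl(t^*\log(t^*/c)-t^*+c+o(1)\bigr)\log n=(\Ch(a,b)+o(1))\log n,
\]
where $c$ is $a$ or $b$. Hence, under the block model, $\Lambda_v\one[\Lambda_v\le n^{\kappa'}]$ has mean $1-o(1)$ and variance at most $n^{\kappa'}$. The likelihood ratio is therefore within $o(1)+n^{(\kappa'-\kappa)/2}$ of $1$ in $L^1$. This proves the claim.

Now condition on the chosen vertices. The transposition $(u_k\ v_k)$ takes each $r$-set to one whose probability in $G_k$ is at least that of the original in $G_{k-1}$. Indeed, sets avoiding $u_k$ and $v_k$ keep their probability. The $1$-star of $u_k$ goes to the $1$-star of $v_k$, and the $2$-star of $v_k$ goes to the $2$-star of $u_k$, with probability $p^*$ on both sides. Every other set of positive probability through $u_k$ or $v_k$ has probability $q$, and its image has probability $p$ or $q$.

We can therefore couple $G_0,\dots,G_h$ so that each $(u_k\ v_k)$ is a morphism $G_{k-1}\to G_k$. Suppose $\Cl_n$ succeeds on $G_i$, and let $k>i$. The composite morphism takes the part $V_1$ to a set containing $W_1$ and $v_k$. So $\Cl_n(G_k)$ has a crossing part. Thus $\Cl_n$ succeeds on at most one of $G_0,\dots,G_h$, and its success probability is at most $1/(h+1)+o(1)$. Since $h$ was arbitrary, the lemma follows.
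\end{proof}

For the converse, put $\hat p_m=aL_m/\binom m{r-1}$. Let $\Rs_m$ be the set of $r$-graphs on $m$ vertices with the following two properties. The minimum degree is at least $t_1L_m$. For every colouring of the vertices with $K$ colours, if $N$ of the $r$-sets are not monochromatic, then at least $\hat p_mN-m\zeta_m$ of them are edges.

\begin{lemma}\label{lem:repr}
If $\Ch(a,b)>1$, the sequence $(\Pi_{\Rs_n,1})$ recovers the communities. If also $a/b>K^{r-1}$, so does the single scheme $\Pi_{\Rs,1}$, where $\Rs=\bigcup_{m\ge m_0}\Rs_m$ and $m_0$ is a large constant.
\end{lemma}

\begin{proof}
A binomial variable of mean $O(nL)$ deviates from its mean by $n\zeta/2$ with probability $\exp(-\Omega(nL^{1/3}))$. This permits a union bound over $e^{O(n)}$ events. So whp $G$ is typical, each $G|_{V_j}$ lies in $\Rs_n$, and each $S\subseteq V$ contains at most $q\cro(S)+n\zeta$ crossing edges, where $\cro(S)$ is the number of crossing $r$-subsets of $S$. It remains to show that no relevant $\Rs_m$-set $S$ is crossing.

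Suppose first that $m=\Theta(n)$ and $\hat p_m\ge(1+\Omega(1))q$. Colouring $S$ by communities gives $(\hat p_m-q)\cro(S)=O(n\zeta)$, so $\cro(S)=o(n^r)$. Choose $j$ with $|S\cap V_j|\ge m/K$, and put $W=S\setminus V_j$. Since $\cro(S)\ge|W|\binom{|S\cap V_j|}{r-1}$, we have $|W|=o(n)$. By (T1), each vertex of $W$ lies in at least $t_1L_m-t_0L$ edges that contain a second vertex of $W$. By (T2),
\[
(t_1L_m-t_0L)|W|\le\one_W^{\mathsf T}A(G)\one_W\le\zeta|W|+\lin|W|^2=o(L)\,|W|.
\]
As $L_m=L+O(1)$, the set $W$ is empty. The case $m=n$ proves the first statement.

If $a/b>K^{r-1}$, the same argument covers $\eps n\le m\le Kn$ for any fixed $\eps>0$, because $\hat p_m\ge(1-o(1))K^{1-r}p$ there. An $\Rs_m$-set with $\sqrt n\le m<\eps n$ would give $t_1L_m\le\zeta+\lin m$ by (T2). This is false for a small enough $\eps$. Finally, if $m_0\le m<\sqrt n$ and $m_0$ is large, an $\Rs_m$-set contains at least $3m$ edges. The expected number of such sets is at most
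\[
\sum_{m_0\le m<\sqrt n}\bigl(Kn\,(m^{r-1}p)^3\bigr)^m\le\sum_{m\ge m_0}\bigl(O(n^{-1/2}\log^3n)\bigr)^m=o(1).\qedhere
\]
\end{proof}

The next lemma is the only place where our negative results use excisiveness.

\begin{lemma}\label{lem:accept}
Suppose a sequence $(\Cl_n)$ of excisive and functorial schemes recovers the communities. Then whp the whole vertex set is a part of $\Cl_n(H(n,p_n))$. If $a/b<K^{r-1}$, the sequence is not constant.
\end{lemma}

\begin{proof}
Whp $V_1$ is a part of $\Cl_n(G)$, and hence of $\Cl_n(G|_{V_1})$. The law of $G|_{V_1}$ is that of $H(n,p_n)$.

If $a/b<K^{r-1}$, then $p_{Kn}\le q_n$ for large $n$. So the block model $G$ can be coupled to contain $H(Kn,p_{Kn})$ on the same vertices. By functoriality, $V$ is whp a part of $\Cl_{Kn}(G)$. Hence $\Cl_{Kn}\ne\Cl_n$ for large $n$.
\end{proof}

\section{Tractable clustering schemes}

The schemes of Lemma~\ref{lem:repr} search through exponentially many sets. We now replace the search by a semidefinite program. Throughout this section, $\Ch(a,b)>1$.

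\begin{theorem}\label{thm:alg}
Some tractable sequence of functorial schemes recovers the communities. If $a/b>\theta(r,K)$, so does some tractable sequence of representable schemes.
\end{theorem}

We first define the program and obtain a functorial scheme from it. We then show that its solutions are nearly confined to single communities, and improve this to a statement about each pair of vertices. Excisiveness comes last.

Fix an integer $\ell\ge3$, the \emph{level}. Let $G=(V,E)$ be any $r$-graph. The program has a variable $y_U\in[0,1]$ for each $U\subseteq V$ with $|U|\le\ell+r$. One should think of $y_U$ as the probability that a random community contains $U$. It also has variables $w^T_e\in[0,1]$ for $e\in E$ and $|T|\le\ell$, which select edges inside that community.

Take commuting indeterminates $x_v$ with $x_v^2=x_v$, and write $x_U=\prod_{v\in U}x_v$. Define a linear functional on polynomials of degree at most $\ell+r$ by $\pE[x_U]=y_U$. Let $X^T$ be the matrix $(y_{T\cup\{u,v\}})_{u,v\in V}$.

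\begin{definition}
The \emph{internal program} has the following constraints for each $T\subseteq V$ with $|T|\le\ell$.
\begin{enumerate}
\item[(S1)] $\sum_{v\in V}y_{T\cup\{v\}}=n\,y_T$.
\item[(S2)] $\pE\bigl[x_Tx_F\prod_{v\in F'}(1-x_v)\bigr]\ge0$ for all disjoint $F,F'\subseteq V$ with $|F|+|F'|\le r$.
\item[(S3)] $X^T\succeq0$.
\item[(S4)] $\sum_{e\in E:\,v\in e}y_{T\cup e}\ge t_1L\,y_{T\cup\{v\}}$ for all $v\in V$.
\item[(S5)] $w^T_e\le y_{T\cup e}$ for all $e\in E$, and $\bigl\|\sum_{e\in E}w^T_eA_e-\lambda X^T\bigr\|\le\zeta\,y_T$.
\end{enumerate}
The \emph{external program} has, in place of (S5),
\begin{enumerate}
\item[(S5$'$)] $\langle A(G),X^T\rangle\ge(\lin n^2-\zeta n)\,y_T$.
\end{enumerate}
A \emph{$\gamma$-solution} has all its variables in $[0,1]$, satisfies $X^T\succeq-\gamma\,\Id$, and violates each other constraint by at most $\gamma$. We put $\delta=n^{-10}$.
\end{definition}

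The internal program sees only the edges inside a community. The external one also counts edges that have two vertices in the community and others outside it. An excisive scheme cannot rely on those edges.

Semidefinite programs are only solved approximately, while functoriality has to hold exactly. In particular, rounding errors must not depend on the names of the vertices. The following lemma takes care of this. Stronger results of the same kind are known in finite model theory~\cite{DW}. We give a direct proof in Appendix~\ref{app}.

\begin{lemma}\label{lem:opt}
Let $Z_0$ and $Z_i$, $i\in\mathcal I$, be symmetric rational matrices with rows and columns indexed by $\mathcal J$. A deterministic algorithm approximates
\[
\min_{y\in[0,1]^{\mathcal I}}\lambda_{\max}\Bigl(Z_0+\sum_iy_iZ_i\Bigr)
\]
to within $\eps$, in time polynomial in the input length, the largest absolute value of an entry, and $1/\eps$. Its output does not depend on how $\mathcal I$ and $\mathcal J$ are ordered.
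\end{lemma}

\begin{lemma}\label{lem:link}
For either program at a fixed level, there is a relation of being \emph{linked} on unordered pairs of vertices, computable in time polynomial in $n+|V|$, with these properties.
\begin{enumerate}
\item If some $0$-solution has $y_{\{u,v\}}=1$, then $u$ and $v$ are linked.
\item If $u$ and $v$ are linked, then some $\delta$-solution has $y_{\{u,v\}}\ge1-\delta$.
\item Every morphism takes linked pairs to linked pairs.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\phi$ be the least $\gamma\ge0$ for which some $\gamma$-solution has $y_{\{u,v\}}\ge1-\gamma$. This is a minimum of the form in Lemma~\ref{lem:opt}. The matrix is block diagonal, with one or two blocks for each constraint and one zero block. Put $m=|V|+|E|$. By approximating $\phi$ to within $\delta/(2m(m+1))$ and shifting the result, we compute an isomorphism invariant $\psi$ of $(G,\{u,v\})$ with
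\[
\phi+\frac\delta{m+1}\le\psi\le\phi+\frac\delta m.
\]
Declare $u$ and $v$ linked if $\psi\le\delta$. The first two properties are immediate.

Let $f:G\to G'$ be a morphism, and let $\phi',\psi',m'$ belong to $(G',\{f(u),f(v)\})$. Transport a $\gamma$-solution along $f$, and set all new variables to zero. This is again a $\gamma$-solution. Indeed, if $T$ is not in the image of $f$, all terms vanish. Otherwise (S1) is unchanged, each instance of (S2) is trivial or an old instance, the matrices in (S3) and (S5) are padded with zeros, and new edges only add non-negative terms to (S4) and (S5$'$). Hence $\phi'\le\phi$.

If $m'=m$, then $f$ is an isomorphism and $\psi'=\psi$. Otherwise $m'\ge m+1$, and $\psi'\le\phi'+\delta/m'\le\phi+\delta/(m+1)\le\psi$.
\end{proof}

Now let $G$ be typical. Define the polynomials
\[
z_j=\frac1n\sum_{v\in V_j}x_v,\qquad \bar z_j=\sum_{i\ne j}z_i,\qquad Q=\sum_jz_j\bar z_j.
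\]
Then $n^2\pE[Q]$ is the sum of $y_{\{u,v\}}$ over all ordered crossing pairs. A product of the $z_j$ and $x_v$ is a convex combination of monomials. By averaging, the constraints therefore remain valid, with the same error, when $x_T$ is replaced by such a product with at most $\ell$ factors. Note also that a typical $r$-graph has $O(nL)$ edges, by (T2).

The next lemma is where $\theta$ enters.

\begin{lemma}\label{lem:approx}
Consider the external program, or the internal program with $a/b>\theta(r,K)$. For every $\eps>0$ there is a level $\ell$ such that the following holds for all large $n$. If $G$ is typical, then every $\delta$-solution satisfies
\[
\pE[x_TQ]\le\eps\,y_T\qquad\text{whenever }|T|\le2\text{ and }y_T\ge n^{-3}.
\]
\end{lemma}

\begin{proof}
For the external program take $\ell=3$. By (T2), (S1) and~\eqref{eq:trace},
\[
\langle A(G),X^T\rangle\le\lin n^2y_T-(\lin-\lout)n^2\,\pE[x_TQ]+\zeta ny_T+O(nL\delta).
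\]
Comparison with (S5$'$) gives $(r-1)(a-b)L\,\pE[x_TQ]\le2\zeta y_T+O(L\delta)$. This suffices, since $\zeta=o(L)$.

Suppose that the statement fails for the internal program. Then there is a sequence of counterexamples along which $\ell\to\infty$ and $n\to\infty$. We will show that $a/b\le\theta(r,K)$. We pass to subsequences freely.

\paragraph*{Removing correlations.}
The numbers $\pE[x_Tz_{i_1}\cdots z_{i_h}]/y_T$ are non-negative and symmetric in $i_1,\dots,i_h$. By (S1), summing over $i_h$ gives the number for $i_1,\dots,i_{h-1}$, up to $o(1)$. Along a diagonal subsequence they therefore converge to the finite-dimensional laws of an infinite exchangeable sequence with values in $[K]$. By de Finetti's theorem there is a probability measure $\omega$ on the simplex of probability vectors on $[K]$ such that
\[
\pE[x_Tf(z)]/y_T\longrightarrow\int f\,d\omega\qquad\text{for every polynomial }f.
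\]
Since $\int Q\,d\omega\ge\eps$, the support of $\omega$ contains a vector $s$ that is not a point mass.

Put $g_k(z)=\prod_{j:s_j>0}z_j^{\lceil ks_j\rceil}$, so that $\int g_k\,d\omega>0$. On the simplex, $g_k^{1/k}$ converges uniformly to $\prod_{j:s_j>0}z_j^{s_j}$, whose only maximum is at $s$. Hence the normalised measures $g_k\omega/\int g_k\,d\omega$ converge weakly to the point mass at $s$. Define
\[
\pE'[f]=\pE[x_Tg_kf]\big/\pE[x_Tg_k].
\]
Let $k\to\infty$ so slowly along our sequence that $\deg g_k+2\le\ell$, that $\pE[x_Tg_k]\ge n^{-4}$, and that
\begin{equation}\label{eq:indep}
\pE'[z_i]\to s_i,\qquad\pE'[z_iz_j]\to s_is_j\qquad\text{for all }i,j.
\end{equation}
Write $y'_U=\pE'[x_U]$ and $X'=(y'_{\{u,v\}})_{u,v\in V}$. Average the constraints with the coefficients of $x_Tg_k$ and divide by $\pE[x_Tg_k]$. This shows that $y'$, with suitable $w'_e\ge0$, satisfies the constraints indexed by the empty set, with error at most $n^{-6}$. Moreover $y'_\emptyset=1$. In particular $\tr X'=n+o(1)$, and $0\le y'_{\{v\}}\le1+o(1)$.

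\paragraph*{The edges that are available.}
Fix a non-constant $\sigma$. Since $qn^r=\Theta(nL)$, condition (T3) gives $|E_\sigma|=(1+o(1))qn^r$. Let $h\ne h'$. Pair $B^{\sigma,h,h'}$ with $X'$ and use (T3),~\eqref{eq:trace} and~\eqref{eq:indep}. Also apply (T3) to the vector $(y'_{\{v\}})_{v\in V_{\sigma_h}}$ and the all-ones vector. Both error terms are $O(\zeta n)=o(|E_\sigma|)$, so
\begin{equation}\label{eq:avg}
\frac1{|E_\sigma|}\sum_{(v_1,\dots,v_r)\in E_\sigma}y'_{\{v_h,v_{h'}\}}\to s_{\sigma_h}s_{\sigma_{h'}},\qquad
\frac1{|E_\sigma|}\sum_{(v_1,\dots,v_r)\in E_\sigma}y'_{\{v_h\}}\to s_{\sigma_h}.
\end{equation}
For each member of $E_\sigma$, consider the numbers
\[
\pE'\Bigl[\prod_{h\in F}x_{v_h}\prod_{h\notin F}(1-x_{v_h})\Bigr],\qquad F\subseteq[r].
\]
They sum to one, and are at least $-n^{-6}$ by (S2). Along a subsequence, their averages over $E_\sigma$ converge to the law of a random set $F\subseteq[r]$. By~\eqref{eq:avg}, the events $h\in F$ are pairwise independent and have probabilities $s_{\sigma_h}$. So $F=[r]$ has probability at most $M(s_\sigma)$. Together with the first half of (S5), this gives
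\begin{equation}\label{eq:supply}
\sum_{e\in E_\sigma}w'_e\le\bigl(M(s_\sigma)+o(1)\bigr)qn^r.
\end{equation}

\paragraph*{The edges that are needed.}
For every $\sigma\in[K]^r$, put $\nu_n(\sigma)=(pn^r)^{-1}\sum_{e\in E_\sigma}w'_e$. Let $h\ne h'$ and $i,j\in[K]$. By the second half of (S5),
\begin{align*}
\sum_{\sigma:\,\sigma_h=i,\ \sigma_{h'}=j}\nu_n(\sigma)
&=\frac{(r-2)!}{pn^r}\,\one_{V_i}^{\mathsf T}\Bigl(\sum_{e\in E}w'_eA_e\Bigr)\one_{V_j}\\
&=\frac{(r-2)!}{pn^r}\Bigl(\lambda n^2\,\pE'[z_iz_j]+O(\zeta n)\Bigr)\longrightarrow s_is_j,
\end{align*}
because $\lambda\sim pn^{r-2}/(r-2)!$. So a subsequential limit $\nu$ of $\nu_n$ is a distribution on $[K]^r$ whose coordinates are pairwise independent with law $s$. By~\eqref{eq:supply}, it satisfies~\eqref{eq:theta} with $\rho=a/b$. Hence $a/b\le\theta(r,K)$, a contradiction.
\end{proof}

This estimate still allows some crossing pairs to be linked, and one such pair would merge two communities. The degree constraint (S4) removes them all.

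\begin{prop}\label{prop:exact}
Under the assumptions of Lemma~\ref{lem:approx}, there is a level $\ell$ such that, for all large $n$, no crossing pair of a typical $r$-graph is linked.
\end{prop}

\begin{proof}
Take a $\delta$-solution. We first show that
\begin{equation}\label{eq:local}
\pE[x_T\bar z_j]\le c\,\pE[x_T\bar z_j^{\,2}]+O(\delta)\qquad\text{for }|T|\le2\text{ and all }j,
\end{equation}
where $c=2\lin n/((t_1-t_0)L)$. This constant depends on neither $n$ nor $\ell$.

By (S2), we have $y_{T\cup e}\le y_{T\cup F}+2^r\delta$ for $F\subseteq e$. Sum (S4) over $v\notin V_j$. An edge through $v$ is either one of the at most $t_0L$ edges counted by $d_j(v)$, or it contains a second vertex $v'\notin V_j$. Hence
\[
(t_1-t_0)Ln\,\pE[x_T\bar z_j]\le\sum_{v,v'\notin V_j}A(G)_{vv'}X^T_{vv'}+O(nL\delta).
\]
Apply (T2) and~\eqref{eq:trace} to the principal submatrices on $V\setminus V_j$. The sum on the right is then at most
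\[
\zeta n\,\pE[x_T\bar z_j]+\lin n^2\,\pE[x_T\bar z_j^{\,2}]+O(nL\delta).
\]
Since $\zeta=o(L)$, this proves~\eqref{eq:local}.

Next, (S1) gives $\pE[Q]=\sum_{i\ne j}\sum_k\pE[z_iz_jz_k]+O(\delta)$. Put $\Sigma=\sum_j\pE[z_j^2\bar z_j]$. The terms with $k\in\{i,j\}$ add up to $2\Sigma$. For distinct $i,j,k$, constraint (S3) gives $\pE[z_i(z_j-z_k)^2]\ge-O(\delta)$, that is,
\[
2\,\pE[z_iz_jz_k]\le\pE[z_iz_j^2]+\pE[z_iz_k^2]+O(\delta).
\]
So those terms add up to at most $(K-2)\Sigma+O(\delta)$. Now average~\eqref{eq:local} over the monomials of $z_j^2$. As $Q^2-\sum_jz_j^2\bar z_j^{\,2}$ has non-negative coefficients, we obtain
\begin{equation}\label{eq:square}
\pE[Q]\le K\Sigma+O(\delta)\le Kc\sum_j\pE[z_j^2\bar z_j^{\,2}]+O(\delta)\le Kc\,\pE[Q^2]+O(\delta).
\end{equation}

Choose $\ell$ by Lemma~\ref{lem:approx} with $\eps=1/(2Kc)$. If $|T|\le2$ and $y_T<n^{-3}$, then (S1) gives $\pE[x_TQ]\le y_T+O(\delta)=O(n^{-3})$. Thus $\pE[x_TQ]\le\eps y_T+O(n^{-3})$ for all $|T|\le2$. Summing over the monomials of $Q$, whose coefficients add up to $K(K-1)$, gives
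\[
\pE[Q^2]\le\eps\,\pE[Q]+O(n^{-3}).
\]
With~\eqref{eq:square}, this forces $\pE[Q]=O(n^{-3})$. Every crossing pair therefore has $y_{\{u,v\}}\le n^2\pE[Q]=O(1/n)$, and is not linked by Lemma~\ref{lem:link}.
\end{proof}

To obtain excisiveness we use the familiar operation of reclustering each part until nothing changes.

\begin{lemma}\label{lem:hull}
Let $\Bl$ be a functorial scheme whose output is always a partition of the vertex set. Let $\Rs$ be the set of $r$-graphs on which it has a single part. Then $\Pi_{\Rs,1}(G)$ can be computed with $O(|V(G)|)$ evaluations of $\Bl$ on restrictions of $G$.
\end{lemma}

\begin{proof}
Start with the single block $V(G)$. While some block $P$ has $G|_P\notin\Rs$, replace it by the parts of $\Bl(G|_P)$. Fewer than $2|V(G)|$ blocks are ever formed, and each final block is an $\Rs$-set. If an $\Rs$-set lies in a block $P$, then functoriality puts it inside one part of $\Bl(G|_P)$. So every $\Rs$-set lies in a final block. The final blocks are therefore the parts of $\Pi_{\Rs,1}(G)$.
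\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Take the level from Proposition~\ref{prop:exact}. Let $\Bl_n(G)$ be the partition of $V(G)$ into the connected components of the graph of linked pairs. By Lemma~\ref{lem:link}, this is a tractable sequence of functorial schemes.

Let $G$ be typical and $n$ large. Fix $j$, and put $y_U=\one[U\subseteq V_j]$ and $w^T_e=y_{T\cup e}$. By (T1) and (T2), this is a $0$-solution of both programs. So all pairs inside $V_j$ are linked. By Proposition~\ref{prop:exact}, the parts of $\Bl_n(G)$ are exactly the communities. With the external program and Lemma~\ref{lem:typical}, this proves the first statement.

If $a/b>\theta(r,K)$, use the internal program. The same $y$ and $w$ also solve the internal program of $G|_{V_j}$, so $\Bl_n(G|_{V_j})$ has a single part. The procedure of Lemma~\ref{lem:hull} therefore stops at $V_1,\dots,V_K$. On every input, it computes a representable scheme in polynomial time.
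\end{proof}

\section{Computational complexity below the threshold}

Our hardness assumption says that hidden labels cannot be detected efficiently in a sparse hypergraph if they have no effect on pairs of vertices.

\begin{definition}\label{def:quiet}
A \emph{quiet planting} is specified by the following data, none of which depends on $n$: a number $\eta\in(0,1)$, distributions $\pi_1,\dots,\pi_k$ on a finite set $\Omega$, and for each $\sigma\in[k]^r$ a distribution $\mu_\sigma$ on $\Omega^r$. The coordinates of $\mu_\sigma$ must be pairwise independent with laws $\pi_{\sigma_1},\dots,\pi_{\sigma_r}$. The number $\mu_\sigma(\tau)$ must be unchanged when the coordinates of $\sigma$ and $\tau$ are permuted together.

Take $k$ known classes of $n$ vertices. Give each vertex in class $j$ an independent hidden label with law $\pi_j$. Given the labels, make each $r$-set with classes $\sigma$ and labels $\tau$ an edge independently with probability
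\[
p_n\Bigl(\eta+(1-\eta)\frac{\mu_\sigma(\tau)}{\prod_h\pi_{\sigma_h}(\tau_h)}\Bigr).
\]
\end{definition}

\begin{hypothesis}\label{hyp}
For every quiet planting and every randomised polynomial-time test, the probabilities that the test accepts the planted $r$-graph and that it accepts $H(kn,p_n)$ differ by $o(1)$. In both cases the test is given the $k$ classes.
\end{hypothesis}

This is an unproved assumption. It is a variant of the planted constraint satisfaction conjecture of Feldman, Perkins and Vempala~\cite[Conjecture 1.5]{FPV}. Their conjecture concerns constant advantage, one constraint distribution and unbiased Boolean labels. Ours asks for vanishing advantage, and allows finitely many distributions with general marginals. On the other hand, they predict hardness up to roughly $n^{3/2}$ constraints, and we need it only for $O(n\log n)$. For pairwise uniform constraints, lower bounds are known against statistical query algorithms~\cite{FPV} and against the sum-of-squares hierarchy~\cite{KMOW}.

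\begin{theorem}\label{thm:hard}
Assume Hypothesis~\ref{hyp}. If $a/b<\theta(r,K)$, no tractable sequence of excisive and functorial schemes recovers the communities.
\end{theorem}

We use the hypothesis twice. The first use gives a counterfeit community that the scheme has to accept. The second hides it in the block model.

\begin{proof}
Suppose $(\Cl_n)$ is such a sequence. Choose $\rho>a/b$, $s$ and $\nu$ satisfying~\eqref{eq:theta}. Since $M$ is symmetric, we may average $\nu$ over permutations of the coordinates. Write $s^\sigma=\prod_hs_{\sigma_h}$, and note that $M(s_\sigma)\ge s^\sigma$. Put $q_\sigma=p$ if $\sigma$ is constant, and $q_\sigma=q$ otherwise. We claim that, for a small enough fixed $\eta>0$,
\begin{equation}\label{eq:dominate}
p\bigl(\eta s^\sigma+(1-\eta)\nu(\sigma)\bigr)\le q_\sigma\bigl(\eta s^\sigma+(1-\eta)M(s_\sigma)\bigr)\qquad\text{for all }\sigma\in[K]^r.
\end{equation}
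If $\sigma=(j,\dots,j)$, then $\nu(\sigma)\le M(s_\sigma)$, because the events that the coordinates equal $j$ are pairwise independent under $\nu$. If $\sigma$ is not constant, then $bM(s_\sigma)-a\nu(\sigma)\ge(b-a/\rho)s^\sigma$. So it suffices to take $\eta(a-b)\le(1-\eta)(b-a/\rho)$.

\paragraph*{The counterfeit community.}
Let $R$ be the quiet planting with one class, $\Omega=[K]$, label law $s$ and constraint distribution $\nu$. Call its hidden labelling $\xi$. By tractability, we can test in polynomial time whether the whole vertex set of an $r$-graph is a part. By Lemma~\ref{lem:accept}, this test accepts $H(n,p)$ whp. By the hypothesis, $V(R)$ is whp a part of $\Cl_n(R)$.

\paragraph*{The hiding place.}
Let $H$ be the quiet planting with classes $V_1,\dots,V_K$, with $\Omega=\{0,1\}$, with $\pi_j(1)=s_j$, and with $\mu_\sigma$ chosen so that $\mu_\sigma(1,\dots,1)=M(s_\sigma)$. Such distributions exist by compactness, and averaging over permutations gives the required symmetry. Let $S$ be the set of vertices with hidden label $1$.

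Form $G$ from $H$ by keeping each crossing edge independently with probability $b/a$, and keeping all other edges. Applied to $H(Kn,p)$, this operation produces exactly the block model. We can test in polynomial time whether $\Cl_n$ succeeds: we check that each $V_j$ lies in a part and that no crossing pair does. By the hypothesis, $\Cl_n$ succeeds on $G$ whp.

\paragraph*{The embedding.}
Sample $\xi$ and $S$ independently. Let $\mathcal A$ be the event that $|\xi^{-1}(j)|\le|S\cap V_j|$ for all $j$. If $s_j=0$, both sides vanish. For all other $j$ we have $0<s_j<1$. For a large constant $c$, with probability at least $1/2$ we have $|\xi^{-1}(j)|\le s_jn+c\sqrt n$ for all these $j$. The sizes $|S\cap V_j|$ are independent binomial variables with parameters $n$ and $s_j$. By the central limit theorem, $\mathbb P(\mathcal A)$ is bounded away from zero.

On $\mathcal A$, choose an injection $f:V(R)\to S$ that maps each $\xi^{-1}(j)$ into $V_j$. Given the labels, consider an $r$-set of $R$ with labels $\sigma$. Its probability of being an edge is the left side of~\eqref{eq:dominate} divided by $s^\sigma$. The probability that its image is an edge of $G$ is the right side divided by $s^\sigma$. So we can couple $R$ and $G$, without changing either law, so that $f$ is a morphism whenever $\mathcal A$ occurs.

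Whp $\xi$ is not constant and $V(R)$ is a part of $\Cl_n(R)$. By functoriality, $\Cl_n(G)$ has a crossing part with probability at least $\mathbb P(\mathcal A)-o(1)$. This contradicts the fact that $\Cl_n$ succeeds on $G$ whp.
\end{proof}

\begin{remark}
If $K\ge r-1$, we may take $s$ and $\nu$ uniform. Then $R$ is $H(n,p)$ itself, and the hypothesis is needed only once, for a single constraint distribution.

If $r=3$ and $K=2$, this distribution is uniform on the vectors of odd weight, and the required instance follows from the hardness of noisy 3-XOR (compare~\cite{Ale}). To see this, let each triple of $2n$ Boolean variables carry an equation with probability $2p$. The right-hand sides are either uniformly random, or the parities of a random hidden assignment, flipped with probability $\eta/2$. The triples with right-hand side $1$ form $H(2n,p)$ in the first case and the $r$-graph $H$ in the second. So the threshold $a/b=2$ is sharp provided that, for each fixed positive noise rate, no polynomial-time test separates these two cases with non-vanishing advantage.
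\end{remark}

\begin{remark}
Some complexity assumption is necessary. Deciding whether a set lies in a part of $\Pi_{\Rs_n,1}(G)$, for the schemes of Lemma~\ref{lem:repr}, is a problem in the polynomial hierarchy. If $\mathrm P=\mathrm{NP}$, those schemes are tractable.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The values of $\theta$ are given by Lemma~\ref{lem:theta}. Items 1 and 2 are Theorems~\ref{thm:alg} and~\ref{thm:hard}. Item 4 and the final statement are contained in Theorem~\ref{thm:stat}.

For item 3, Theorem~\ref{thm:stat} gives an excisive and functorial sequence, and Theorem~\ref{thm:alg} gives a tractable functorial sequence $(\Bl_n)$. For the last pair of properties, apply $\Bl_n$ to inputs with exactly $Kn$ vertices, and return a single part on all other inputs. This sequence is tractable and recovers the communities. It is excisive, because each part is either the whole vertex set or has fewer than $Kn$ vertices.
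\end{proof}

\section{Open problems}

We have not treated the boundary cases $\Ch(a,b)=1$, $a/b=\theta(r,K)$ and $a/b=K^{r-1}$. We also have no closed form for $\theta(r,K)$ when $K<r-1$. The level of our internal program comes from a compactness argument, and it would be useful to know how it must grow as $a/b$ approaches $\theta(r,K)$.

Our tractable schemes are told the size of the communities. Is there a single tractable, excisive and functorial scheme that recovers them whenever $\Ch(a,b)>1$ and $a/b>K^{r-1}$?

Finally, allowing the parts to overlap changes none of the thresholds in this paper. It is natural to ask for the corresponding thresholds when the planted communities overlap as well. There the procedure of Lemma~\ref{lem:hull} would need a replacement.

\begin{thebibliography}{99}

\bibitem{ABH} E. Abbe, A. S. Bandeira and G. Hall. Exact recovery in the stochastic block model. \emph{IEEE Trans. Inform. Theory} 62 (2016).

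\bibitem{Agd} V. Agdur. A classification of overlapping clustering schemes for hypergraphs. arXiv:2404.03332.

\bibitem{Ale} M. Alekhnovich. More on average case vs approximation complexity. \emph{FOCS}, 2003.

\bibitem{AM} P. Austrin and E. Mossel. Approximation resistant predicates from pairwise independence. \emph{Comput. Complexity} 18 (2009).

\bibitem{BBKMW} A. S. Bandeira, J. Banks, D. Kunisky, C. Moore and A. S. Wein. Spectral planting and the hardness of refuting cuts, colorability, and communities in random graphs. \emph{COLT}, 2021.

\bibitem{BRS} B. Barak, P. Raghavendra and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. \emph{FOCS}, 2011.

\bibitem{BGP} I. Benjamini, O. Gurel-Gurevich and R. Peled. On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261.

\bibitem{CM} G. Carlsson and F. M\'emoli. Classifying clustering schemes. \emph{Found. Comput. Math.} 13 (2013).

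\bibitem{CMS} G. Carlsson, F. M\'emoli and S. Segarra. Robust hierarchical clustering for directed networks: an axiomatic approach. \emph{SIAM J. Appl. Algebra Geom.} 5 (2021).

\bibitem{CGS} J. Culbertson, D. P. Guralnik and P. F. Stiller. Functorial hierarchical clustering with overlaps. \emph{Discrete Appl. Math.} 236 (2018).

\bibitem{DW} A. Dawar and P. Wang. Definability of semidefinite programming and Lasserre lower bounds for CSPs. \emph{LICS}, 2017.

\bibitem{FPV} V. Feldman, W. Perkins and S. Vempala. On the complexity of random satisfiability problems with planted solutions. \emph{SIAM J. Comput.} 47 (2018). Numbering as in arXiv:1311.4821.

\bibitem{GJ} J. Gaudio and N. Joshi. Community detection in the hypergraph SBM: optimal recovery given the similarity matrix. \emph{COLT}, 2023. Numbering as in arXiv:2208.12227.

\bibitem{HWX} B. Hajek, Y. Wu and J. Xu. Achieving exact cluster recovery threshold via semidefinite programming. \emph{IEEE Trans. Inform. Theory} 62 (2016).

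\bibitem{KBG} C. Kim, A. S. Bandeira and M. X. Goemans. Stochastic block model for hypergraphs: statistical limits and a semidefinite programming approach. arXiv:1807.02884.

\bibitem{Kle} J. Kleinberg. An impossibility theorem for clustering. \emph{NIPS}, 2002.

\bibitem{KMOW} P. K. Kothari, R. Mori, R. O'Donnell and D. Witmer. Sum of squares lower bounds for refuting any CSP. \emph{STOC}, 2017.

\bibitem{KZ} F. Krzakala and L. Zdeborov\'a. Hiding quiet solutions in random constraint satisfaction problems. \emph{Phys. Rev. Lett.} 102 (2009).

\bibitem{MNS} E. Mossel, J. Neeman and A. Sly. Consistency thresholds for the planted bisection model. \emph{STOC}, 2015.

\bibitem{Tar} \'E. Tardos. The gap between monotone and non-monotone circuit complexity is exponential. \emph{Combinatorica} 8 (1988).

\bibitem{WW} J. Willson and T. Warnow. Axioms for distanceless graph partitioning. arXiv:2309.09386.

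\bibitem{ZT} Q. Zhang and V. Y. F. Tan. Exact recovery in the general hypergraph stochastic block model. \emph{IEEE Trans. Inform. Theory} 69 (2023).

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:opt}}\label{app}

We apply gradient descent to a smooth approximation of the largest eigenvalue, treating all coordinates alike.

\begin{proof}
Let $R$ be the least positive integer that bounds the sum of the absolute values of all entries of all the matrices. For $y\in[0,1]^{\mathcal I}$, the eigenvalues of
\[
P(y)=2R\,\Id+Z_0+\sum_iy_iZ_i
\]
lie in $[R,3R]$. For even $k$, put $f(y)=(\tr P(y)^k)^{1/k}$. This is a Schatten norm of an affine function, so it is convex. It lies between $\lambda_{\max}(P(y))$ and $|\mathcal J|^{1/k}\lambda_{\max}(P(y))$. We can therefore choose $k$, polynomial in $R$, $|\mathcal J|$ and $1/\eps$, so that $f$ is within $\eps/3$ of $\lambda_{\max}(P(y))$ on the whole cube.

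The partial derivatives are $\partial_if=f^{1-k}\tr(P^{k-1}Z_i)$. By H\"older's inequality they are at most $R$ in absolute value. At a rational point, the numbers $\tr P^k$ and $\tr(P^{k-1}Z_i)$ can be computed exactly in polynomial time.

Let $\beta$ and $\gamma$ be reciprocals of positive integers, and start from $y^0=0$. At step $m$, compute a multiple $g^m_i$ of $\beta$ within $\beta$ of $\partial_if(y^m)$. Do this by a fixed rule that sees only $k$, $\beta$ and the two traces. Let $y^{m+1}_i$ be the point of $[0,1]$ nearest to $y^m_i-\gamma g^m_i$. All coordinates remain multiples of $\beta\gamma$.

If $y^*$ minimises $f$ on the cube, convexity gives
\[
\|y^{m+1}-y^*\|_2^2\le\|y^m-y^*\|_2^2-2\gamma\bigl(f(y^m)-f(y^*)-\beta|\mathcal I|\bigr)+\gamma^2(R+1)^2|\mathcal I|.
\]
Summing over the first $N$ steps, we get
\[
\min_{m<N}f(y^m)-f(y^*)\le|\mathcal I|\Bigl(\frac1{2\gamma N}+\beta+\frac{\gamma(R+1)^2}2\Bigr).
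\]
The right side is at most $\eps/3$ for suitable $1/\beta$, $1/\gamma$ and $N$ that are polynomial in $|\mathcal I|$, $R$ and $1/\eps$. Take the least of the numbers $\tr P(y^m)^k$, approximate its $k$th root to within $\eps/3$ by a fixed rule, and subtract $2R$. This is the required approximation.

Reordering $\mathcal J$ changes no trace. Reordering $\mathcal I$ only permutes the coordinates of each iterate. So the output depends on neither ordering.
\end{proof}

\end{document}
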